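\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cI}{\mathcal{I}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\sgn}{sign}

\title{Singular Values Determine the Worst-Case Cost of\\ Detecting Gross Symmetric Outliers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Song and Wang observed in simulations that robust regression tolerates more outliers when the singular values of the design are widely spread. We determine how much the singular values can help. Our model has $m$ rows, $n$ standard Gaussian coefficients, and Gaussian noise of level at most $cM/\sqrt{\log m}$. The outliers are independent and symmetric. Each is zero with probability at least $\alpha$, and otherwise has size at least $M$. For a design with singular values $s_j$, put
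\[
D(\lambda)=\sum_j\big\lfloor\lambda\min\{\alpha^{-2},\,s_j^2/M^2\}\big\rfloor .
\]
For every design, a polynomial-time self-scaled convex model labels all but $D(C\log m)$ rows as clean or corrupted, and with high probability it makes no mistake. For every list of singular values and $1/m\le\alpha\le1/2$, the number of clean rows that it loses is optimal in the worst case over designs, up to the value of $C$ and a factor of two. If the singular values decay fast enough that $D(C\log m)=o(m)$, then exact recovery on noiseless designs in general position needs only $(1+\eta)n$ clean rows, for any fixed $\eta>0$. This is the limit of an oracle that knows the outliers. In the other direction, suppose that $D(1/\mathrm{polylog}\,m)\ge m$, that $\alpha\ge m^{-1/2}$, and that the noise level is at least $M/\mathrm{poly}(m)$. Under subexponential hardness of Learning With Errors, a small random perturbation of any such design prevents every polynomial-time method from reliably certifying even one clean row.
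\end{abstract}

\noindent\textbf{Keywords:} robust regression, outlier detection, breakdown point, singular values, Learning With Errors

\section{Introduction}

In linear regression with corrupted responses, the $m$ training pairs $(x_i,y_i)$ satisfy
\begin{equation}\label{model}
y=Xw+e+z .
\end{equation}
Here $X\in\R^{m\times n}$ has rows $x_i^T$, the vector $w$ is unknown, $e$ is the observation noise, and $z$ holds the outliers. Row $i$ is \emph{clean} if $z_i=0$. We use two assumptions.
\begin{enumerate}
\item[(A1)] The design $X$ is fixed and arbitrary. We have $w\sim\cN(0,I)$ and $e\sim\cN(0,\sigma^2I)$, and $w,e,z_1,\dots,z_m$ are independent. Each $z_i$ is symmetric about zero, and $\PP(z_i=0)\ge\alpha>0$. The laws of the $z_i$ are unknown and may differ from row to row.
\item[(A2)] The outliers are gross: either $z_i=0$ or $|z_i|\ge M$.
\end{enumerate}
The parameters $\alpha$, $M$ and $\sigma$ are known. The natural benchmark is the \emph{Oracle}, which is least squares on the clean rows. It needs about $n$ clean rows, so it breaks down at the corruption rate $1-n/m$. Practical methods usually fail much earlier.

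Song and Wang \cite{SW} proposed the self-scaled model SARM and a two-stage version of it. The two-stage method first fits only the leading singular directions of $X$. Their simulations, which also use Gaussian $w$, suggest that this raises the breakdown point when the singular values are widely spread. They give no guarantee for it. This leaves three questions. How far can the spectrum raise the breakdown point? Which function of the spectrum matters? Is the spectrum enough for a structured design that has no restricted isometry property?

Earlier work comes from three directions.

The first direction treats well-conditioned or well-spread designs, starting from decoding by linear programming \cite{CT}. When the outliers are independent of the data, efficient estimators succeed with about $n/\alpha^2$ rows, that is, with about $\sqrt{nm}$ clean rows \cite{GL,DNS}. Diakonikolas et al.\ \cite{DGKLP} conjecture that this is optimal for isotropic Gaussian designs, and prove a statistical query lower bound of order $\sqrt n/\alpha^2$ up to logarithms. For symmetric unimodal errors, Compton and Schramm \cite{CS} need about $n^{3/4}m^{1/4}$ clean rows. These results do not assume (A2), and they pay for the full dimension $n$.

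The second direction removes assumptions on the design. Diakonikolas, Park and Tzamos \cite{DPT} rescale the rows and recover $w$ from $\widetilde O(n^3)$ samples when a random minority is corrupted arbitrarily. See \cite{DKPT} for a majority of oblivious outliers, and \cite{CMS} for sparse regression on random supports. These polynomial sample bounds stay far from the Oracle's limit.

The third direction studies the shape of the spectrum. Ma, Xu and Maleki \cite{MXM} show that it can help or hurt expectation propagation in generalized linear models with rotationally invariant random designs.

Our answers are expressed through one function of the singular values $s_1\ge s_2\ge\cdots$ of $X$:
\begin{equation}\label{Ddef}
D(\lambda)=\sum_j\lfloor\lambda\tau_j\rfloor,\qquad \tau_j=\min\{\alpha^{-2},\,s_j^2/M^2\}.
\end{equation}
Under (A1) and (A2), and with $\sigma\le cM/\sqrt{\log m}$, we prove the following.
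\begin{enumerate}
\item For every design, a convex model correctly labels all but $D(C\log m)$ rows with high probability (Theorem \ref{upper}). The key is a bound on the error of every individual fitted value, and this bound does not need (A2). If $D(C\log m)=o(m)$, the method attains the Oracle's breakdown point on noiseless designs in general position (Corollary \ref{breakdown}).
\item For every list of singular values and $1/m\le\alpha\le 1/2$, there is a design on which no reliable method loses fewer clean rows, up to constants and whatever its running time (Theorem \ref{minimax}).
\item For every design with $D(1/\mathrm{polylog}\,m)\ge m$, a small random perturbation makes detection as hard as Learning With Errors (LWE). This requires $\alpha\ge m^{-1/2}$ and $\sigma\ge M/\mathrm{poly}(m)$ (Theorem \ref{reduction} and Corollary \ref{hard}).
\item A multi-stage version uses the rows already certified to decide further rows. It stops only at a system that satisfies our hardness criterion with a threshold that is smaller by a polylogarithmic factor (Theorem \ref{multi}).
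\end{enumerate}

Section \ref{sec:model} introduces the model and the algorithm. Section \ref{sec:theory} states the upper and lower bounds. Section \ref{sec:multi} presents the multi-stage framework. The proofs are in the Appendix.

\subsection{Notations}

The set of clean rows is $\cI$. The symbol $\|\cdot\|$ denotes the Euclidean or the operator norm, and logarithms are natural. We assume $n\le m$ and $m\ge7$, and put $K=640\log m$. When we pass to a subsystem, $m$ and $K$ keep their original values. Running times refer to real arithmetic with Gaussian sampling. For a matrix $A$ we define
\[
\Lambda(A)=(I+\alpha^2A^TA)^{-1},\qquad V(A)=A\Lambda(A)A^T .
\]
A singular value $s$ of $A$ gives the eigenvalue $s^2/(1+\alpha^2s^2)$ of $V(A)$, and
\begin{equation}\label{eig}
\tfrac12\min\{\alpha^{-2},s^2\}\le\frac{s^2}{1+\alpha^2s^2}\le\min\{\alpha^{-2},s^2\}.
\end{equation}

\begin{definition}
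A \emph{procedure} outputs a set $J$ of rows that it certifies as clean. It is \emph{reliable} if $\PP(J\not\subset\cI)\le m^{-2}$. Its \emph{loss} is $\E|\cI\setminus J|$.
\end{definition}

\section{The Randomly Weighted Self-scaled Model}\label{sec:model}

\subsection{Two-Stage Estimation and Its Limitations}

A two-stage method computes a pilot estimate and uses its residuals to recognize the outliers. For a general design, three difficulties arise.
\begin{enumerate}
\item A small average error is not enough. If the pilot is wrong on a fraction of the rows that exceeds $\alpha$, the accepted outliers can outnumber the clean rows. We need a bound for each row.
\item Rows of high leverage pull the fit towards themselves. A single residual threshold cannot serve all rows.
\item The number of directions that the pilot should fit depends on $\alpha$ and $M$, and not only on the ratios $s_j/s_1$.
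\end{enumerate}

\subsection{Model Formulation and Algorithm Design}

SARM divides each outlier variable by the current residual. We divide it by a scale $h_i$ that reflects the uncertainty of the fit at row $i$. Our model is
\begin{equation}\label{opt}
\min_{u\in\R^n,\ \zeta\in\R^m}\ \frac{\|u\|^2}{2\alpha}+\sum_i\omega_i\left[\frac12\Big(\frac{y_i-x_i^Tu-\zeta_i}{h_i}\Big)^2+\Big|\frac{\zeta_i}{h_i}\Big|\right].
\end{equation}
Minimizing over $\zeta_i$ turns the bracket into $\rho((y_i-x_i^Tu)/h_i)$. Here $\rho$ is the Huber loss, whose derivative is $\psi(r)=\max\{-1,\min\{r,1\}\}$. The ridge term replaces the truncation of small singular values.

The scales are found by doubling, as in Algorithm \ref{alg1}. Rescaling rows of high leverage goes back to bounded-influence regression \cite{KW}, and our count of the rescaled rows follows the idea of Cohen et al.\ \cite{CLMMPS}.

The weights $\omega_i$ are absolute values of independent standard Gaussians. Random weights are familiar from resampling \cite{JYW}, but here they have another purpose. The product of $\omega_i$ and the sign of an outlier is a standard Gaussian. We will show that the error is essentially an odd Lipschitz function of these Gaussians, whatever the sizes of the outliers. Gaussian concentration then bounds each fitted value. Lei, Bickel and El Karoui \cite{LBE} applied Gaussian functional inequalities to single coordinates of M-estimators, for smooth noise and under conditions on the design.

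\begin{algorithm}[ht]
\caption{One stage}\label{alg1}
\begin{algorithmic}[1]
\Require $X,y,\alpha,M$
\State Set $h_i=M/3$ for all $i$, and write $A=\diag(h)^{-1}X$
\While{$V(A)_{ii}>1/K$ for some $i$}
\State Double $h_i$ and update $A$
\EndWhile
\State $U=\{i:h_i=M/3\}$
\State Draw the weights $\omega_i$, and let $\hat w$ be the minimizing $u$ in \eqref{opt}
\State For $i\in U$, certify row $i$ if $|y_i-x_i^T\hat w|\le M/2$, and flag it otherwise
\Ensure The labels on $U$, and least squares on the set $J$ of certified rows
\end{algorithmic}
\end{algorithm}

Since $\Lambda(A)\preceq I$, a scale is doubled only while $h_i^2<Ks_1^2$. Problem \eqref{opt} is a convex quadratic program. The running time is therefore polynomial, with a logarithmic dependence on $s_1/M$.

\section{Theoretical Analysis}\label{sec:theory}

\subsection{Error Bound Analysis}

\begin{theorem}\label{upper}
Assume (A1) and $\sigma\le M/(3\sqrt K)$. Run Algorithm \ref{alg1} on any design with at most $m$ rows, and let $\Lambda=\Lambda(A)$ for the final scales.
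\begin{enumerate}
\item The set $U$ does not depend on $y$, and at most $D(144K)$ rows lie outside it.
\item With probability at least $1-m^{-3}$, every row satisfies $|x_i^T(\hat w-w)|\le h_i/2$ and $|e_i|\le h_i/2$. If (A2) holds, then on this event every row of $U$ is labelled correctly.
\item For every $v\in\R^n$ and $r>0$,
\[
\PP\Big(|v^T(\hat w-w)|>4r\sqrt{v^T\Lambda v}\Big)\le2e^{-r^2/2}+m^{-3}.
\]
\end{enumerate}
\end{theorem}

The matrix $\Lambda$ is the posterior covariance of $w$ in a model that has no outliers and has Gaussian noise of level $h_i/\alpha$ in row $i$. Part 3 says that $\hat w$ matches this accuracy in every direction, including forecasts at new points.

For every $q$ we have $D(\lambda)\le\lambda(q/\alpha^2+\sum_{j>q}s_j^2/M^2)$. This gives a condition in which the $q$ largest singular values play no role.

\begin{corollary}\label{breakdown}
Assume (A1), (A2) and $\sigma\le M/(3\sqrt K)$, and let $m,n\to\infty$.
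\begin{enumerate}
\item Suppose that $D(144K)=o(m)$, that $\sigma=0$, and that every $n$ rows of $X$ are linearly independent. If $\alpha m\ge(1+\eta)n$ for a fixed $\eta>0$, then Algorithm \ref{alg1} returns $w$ exactly with probability $1-o(1)$. The condition on $D$ holds whenever, for some $q$,
\begin{equation}\label{decay}
q=o\Big(\frac{\alpha^2m}{\log m}\Big),\qquad\sum_{j>q}s_j^2=o\Big(\frac{mM^2}{\log m}\Big).
\end{equation}
\item Suppose that \eqref{decay} holds and that $\alpha^2m/\log^2m\to\infty$. Let the left singular vectors of $X$ be uniformly random and independent of everything else, as they are for i.i.d.\ centered Gaussian rows. Then with probability $1-o(1)$ every row is labelled correctly, and the output equals the Oracle.
\end{enumerate}
\end{corollary}

For example, fix $a,\epsilon>0$, and let $\alpha\ge m^{-1/2+\epsilon}$ and $q=\lceil(\log m)^{2/a}\rceil$. Then \eqref{decay} holds if $s_j^2\le mM^2j^{-1-a}$ for all $j>q$. In this case $(1+\eta)n$ clean rows suffice, and with fewer than $n$ the Oracle itself fails.

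\begin{remark}
Some bound on $w$ is unavoidable, because a change of variables makes all nonzero singular values equal. The proof of Theorem \ref{upper} is unchanged if $w$ is any odd $1$-Lipschitz function of a standard Gaussian vector. This covers $\cN(0,\Sigma)$ for an unknown $\Sigma\preceq I$. If the rows are independent random vectors with $x_i\overset{d}{=}-x_i$, drawn independently of $(w,e,z)$, then the outliers need not be symmetric. Multiplying each pair $(x_i,y_i)$ by a random sign restores (A1).
\end{remark}

\subsection{Minimax Lower Bound}

If $\PP(z_i=0)=\alpha$ for all $i$, Theorem \ref{upper} shows that Algorithm \ref{alg1} is reliable and has loss at most $\alpha\min\{m,D(144K)\}+m^{-2}$. Both terms in $\tau_j$ are necessary, and so is the logarithm.

\begin{theorem}\label{minimax}
Let $m\ge145$, $1/m\le\alpha\le1/2$ and $\sigma\ge0$, and let $s_1,\dots,s_n\ge0$ be arbitrary. There is a design with these singular values, and there are i.i.d.\ outliers satisfying (A1) and (A2) with $\PP(z_i=0)=\alpha$, for which every reliable procedure has loss at least
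\[
\frac\alpha2\min\Big\{m,\ D\Big(\frac{\log m}{12}\Big)\Big\}.
\]
The procedure may know the law of the outliers and may use unlimited time.
\end{theorem}

\subsection{Computational Lower Bound}

Theorem \ref{minimax} uses one special design for each spectrum. For efficient procedures, the same barrier appears near every design.

The problem $\mathrm{LWE}(N,\beta)$ is to distinguish two sources of samples $(f_i,b_i)$. In both, the $f_i$ are independent and uniform on $[0,1)^N$. In the \emph{null} case the $b_i$ are independent and uniform on $[0,1)$. In the \emph{planted} case $b_i=\langle f_i,\xi\rangle+\beta\varepsilon_i\bmod1$, where $\xi\in\{\pm1\}^N$ is a uniformly random secret and the $\varepsilon_i$ are independent standard Gaussians. Reductions from Regev's original problem \cite{Regev} to this form are given in \cite{Mic,GVV}.

\begin{theorem}\label{reduction}
Let $m$ be large, $20\log m\le N\le m$, $0<\kappa\le1/3$ and $0<\sigma\le M$. Let $X$ have $t$ rows, where $\alpha^{-2}\le t\le m$. Take any scales $M_i\ge M$, put $\Delta=\diag(M_i)$ and $A=\Delta^{-1}X$, and suppose that
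\begin{equation}\label{criterion}
\frac1t\tr V(A)\ \ge\ \Gamma:=10^4\kappa^{-2}N\log m .
\end{equation}
Define the perturbed design $X'=\Delta(I+\kappa G/\sqrt t)A$, where $G$ is a $t\times t$ standard Gaussian matrix independent of $(w,e,z)$.

Then there are outlier laws satisfying (A1) and (A2) with the following property. Suppose that a procedure, given $X$, $G$ and $y=X'w+e+z$, is reliable and certifies at least one row with probability at least $m^{-1/2}$. (These probabilities include the randomness of $G$.) Then $\mathrm{LWE}(N,\sigma/(2\max_iM_i))$ can be solved with advantage $1-o(1)$, using $m^3$ samples, $m^2$ calls to the procedure, and $\mathrm{poly}(m)$ further time.
\end{theorem}

The outliers in the proof are discrete Gaussian, as in \cite{DGKLP}. The reduction builds on continuous LWE \cite{BRST,GVV} and on Peikert's method of correcting the covariance of a discrete Gaussian \cite{Pei}.

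\begin{assumption}[Subexponential LWE]\label{lwe}
There is a constant $c_1\ge2$ with the following property. For $N=\lceil(\log m)^{c_1}\rceil$ and $\beta\ge m^{-O(1)}$, no non-uniform $\mathrm{poly}(m)$-time algorithm solves $\mathrm{LWE}(N,\beta)$ with advantage $1/2$ for infinitely many $m$.
\end{assumption}

\begin{corollary}\label{hard}
Under Assumption \ref{lwe}, let $\alpha\ge m^{-1/2}$, $m^{-O(1)}M\le\sigma\le M$ and $0<\kappa\le1/3$. Consider any sequence of designs with
\[
D\Big(\frac{\kappa^2}{2\cdot10^4N\log m}\Big)\ge m ,
\]
and put $X'=(I+\kappa G/\sqrt m)X$. There are i.i.d.\ outliers satisfying (A1) and (A2) such that, for large $m$, a reliable polynomial-time procedure on $X'$ certifies no row at all with probability at least $1-m^{-1/2}$.
\end{corollary}

\begin{proof}
Take $M_i=M$. By \eqref{eig}, $\tr V(A)\ge\frac12\sum_j\tau_j\ge D(\lambda)/(2\lambda)$ for every $\lambda>0$. The choice $\lambda=1/(2\Gamma)$ gives \eqref{criterion}.
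\end{proof}

With high probability the singular values of $X'$ are within a factor $1\pm3\kappa$ of those of $X$. For $\kappa=1/\log m$ we obtain a dichotomy. If $D(C\log m)=o(m)$ for a large constant $C$, almost all rows of $X'$ can be labelled efficiently. If $D(1/\mathrm{polylog}\,m)\ge m$, none can be certified efficiently. The second condition forces $\alpha\le1/\mathrm{polylog}\,m$.

The next result shows that this barrier is computational when the noise is small and there are $2n$ clean rows.

\begin{proposition}\label{search}
Let $X'=(I+\kappa G/\sqrt m)X$ with $1/m\le\kappa\le1/3$, and assume (A1) and (A2). Suppose that $s_1\le m^aM$ and $\sigma=m^{-b}M$, where $a\ge0$ and $b\ge a+11$. For large $m$ there is a reliable exhaustive search that, outside an event of probability $m^{-2}$, labels all rows correctly whenever $|\cI|\ge2n$.
\end{proposition}

\section{The Multi-Stage Framework}\label{sec:multi}

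A certified row carries much more information than an undecided one, so Algorithm \ref{alg1} can be repeated with profit. For a set $J$, let $\mu_J$ and $\Sigma_J$ be the mean and covariance of $w\sim\cN(0,I)$ conditioned on $X_Jw+e_J=y_J$. The matrix $\Sigma_J$ does not depend on $y$.

\begin{algorithm}[ht]
\caption{Multiple stages}\label{alg2}
\begin{algorithmic}[1]
\Require $X,y,\alpha,M,\sigma$
\State $J=\emptyset$, $T=\{1,\dots,m\}$
\Repeat
\State Run Algorithm \ref{alg1} on $X_T\Sigma_J^{1/2}$ and $y_T-X_T\mu_J$, with fresh weights
\State Add the certified rows to $J$, and remove the set $U$ from $T$
\Until{$U=\emptyset$ or $T=\emptyset$}
\Ensure The labels, the undecided set $T$, and least squares on $J$
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{multi}
Assume (A1), (A2) and $\sigma\le M/(3\sqrt K)$. With probability at least $1-m^{-2}$, all labels given by Algorithm \ref{alg2} are correct. At termination $|T|\le D(144K)$. If $T\ne\emptyset$, there are scales $M_i\ge M$ such that
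\begin{equation}\label{stop}
V\big(\diag(M_i)^{-1}X_T\Sigma_J^{1/2}\big)_{ii}\ge\frac1{36K}\qquad\text{for all }i\in T.
\end{equation}
\end{theorem}

Such a set $T$ resembles a stopping set in iterative erasure decoding \cite{Di}. Once the flagged rows are discarded, what remains is model \eqref{model} with design $X_T\Sigma_J^{1/2}$. If $|T|\ge\alpha^{-2}$, $\sigma>0$, and \eqref{stop} holds with $\Gamma$ in place of $1/(36K)$, then Theorem \ref{reduction} applies to this design.

\begin{example}[A stochastic trend]
Let $n=m$, $\sigma=0$ and $x_i^Tw=\nu(w_1+\dots+w_i)$. The singular values are of order $\nu m/j$, so for $\alpha\ge m^{-1/2}$ the bound $D(144K)$ is useless once $\nu\gg\alpha M$.

Put $\ell=\lceil3\alpha^{-1}\log m\rceil$. With probability at least $1-m^{-2}$, every $\ell$ consecutive rows contain a clean one. If the labels so far are correct, the first undecided row then satisfies $x_i^T\Sigma_Jx_i\le\nu^2\ell$. Its scale is never doubled if $9K\nu^2\ell\le M^2$. Hence Algorithm \ref{alg2} labels every row correctly with probability at least $1-2m^{-2}$, for $\nu$ up to order $\sqrt\alpha\,M/\log m$. Later stages thus exploit a row structure that the perturbation in Corollary \ref{hard} destroys.
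\end{example}

\section{Conclusion}

For gross symmetric outliers and Gaussian coefficients, the function $D$ measures what it costs, in the worst case over designs with given singular values, not to know the outlier locations. A decaying spectrum makes this cost negligible, which gives a rigorous basis for the two-stage idea of \cite{SW}.

Our results have limits. They do not cover one-sided attacks on a fixed design, or attacks that depend on $w$. The computational bound concerns perturbed designs with positive noise and small $\alpha$. The constants are far from optimized, and we report no experiments.

\appendix
\section*{Appendix A: Proofs of the Upper Bounds}

We use two standard facts.
\begin{itemize}
\item[(F1)] \cite{Tropp} Let $Y_k$ be independent positive semidefinite $p\times p$ matrices with $\|Y_k\|\le R$, and let $\mu=\lambda_{\min}(\E\sum_kY_k)$. Then $\PP(\lambda_{\min}(\sum_kY_k)\le\mu/2)\le pe^{-\mu/(8R)}$.
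\item[(F2)] \cite{BLM} Let $F$ be an $L$-Lipschitz function of a standard Gaussian vector. Then $\operatorname{Var}F\le L^2$ and $\PP(F-\E F>Lr)\le e^{-r^2/2}$ for $r>0$.
\end{itemize}

\subsection*{A.1 Proof of a Preliminary Lemma}

\begin{lemma}\label{scales}
For the final scales of Algorithm \ref{alg1}, $V(A)_{ii}\le1/K$ for all $i$, and $V(A)_{ii}>1/(4K)$ for $i\notin U$. At most $D(144K)$ rows lie outside $U$.
\end{lemma}

\begin{proof}
The first claim is the stopping rule. Let $i\notin U$. Just before its last doubling we had $x_i^T\Lambda(A)x_i>(h_i/2)^2/K$, where $h_i$ is the final scale. Doubling any scale can only increase $\Lambda(A)$. This gives the second claim.

Since $h_i\ge M/3$, the $j$-th singular value of $A$ is at most $3s_j/M$. By \eqref{eig}, the eigenvalues of $V(A)$ satisfy $\nu_j\le9\tau_j$. Those that are at most $1/(8K)$ contribute at most $1/(8K)$ to each diagonal entry. The others therefore contribute more than $1/(8K)$ to $V(A)_{ii}$ for each $i\notin U$. Taking the trace, and using $x\le\lfloor2x\rfloor$ for $x\ge1$, we bound the number of such rows by
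\[
\sum_{j:\,8K\nu_j>1}8K\nu_j\le\sum_j\lfloor16K\nu_j\rfloor\le D(144K).\qedhere
\]
\end{proof}

\subsection*{A.2 Proof of Theorem \ref{upper}}

Part 1 follows from Lemma \ref{scales}, since the doubling does not use $y$. Put $a_i=x_i/h_i$. Then $a_i^T\Lambda a_i\le1/K$ and $\sigma/h_i\le1/\sqrt K$. Write
\[
\|d\|_*^2=d^T\Lambda^{-1}d=\|d\|^2+\alpha^2\|Ad\|^2 .
\]

\textbf{STEP 1. (Curvature from the clean rows).}
Let $H=\alpha^{-1}I+\sum_{i\in\cI}\omega_ia_ia_i^T$ and $\tilde a_i=\Lambda^{1/2}a_i$. Then $\Lambda+\alpha^2\sum_i\tilde a_i\tilde a_i^T=I$, and
\[
\alpha\Lambda^{1/2}H\Lambda^{1/2}\succeq\Lambda+\sum_i\alpha\mathbf 1_{\{i\in\cI\}}\min\{\omega_i,1\}\,\tilde a_i\tilde a_i^T .
\]
Since $\E\min\{\omega_i,1\}=0.63\ldots$, the right side has expectation at least $I/2$. Its random terms are independent and have norm at most $1/K$. Split $\Lambda$ into $\lceil K\rceil$ equal deterministic terms, and apply (F1) on the row space of $A$, whose dimension is at most $m$. On the orthogonal complement the matrix is the identity. It follows that the event
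\[
\mathcal G=\big\{H\succeq(4\alpha)^{-1}\Lambda^{-1},\ \text{and }\omega_i\le\sqrt K\text{ for all }i\in\cI\big\}
\]
fails with probability at most $me^{-K/16}+2me^{-K/2}$.

\textbf{STEP 2. (Gaussian coordinates).}
Condition on $\cI$, on $\omega_i$ for $i\in\cI$, and on $\varrho_i=|e_i+z_i|/h_i$ for $i\notin\cI$. This determines whether $\mathcal G$ holds, and we assume that it does.

For $i\notin\cI$, the variable $e_i+z_i$ is symmetric. Its sign is therefore still uniform (if it vanishes, choose the sign by a fair coin). Hence $\gamma_i=\omega_i\sgn(e_i+z_i)$ is a standard Gaussian. For $i\in\cI$, write $e_i=\sigma\gamma_i$ with $\gamma_i$ a standard Gaussian. Under the conditioning, $(w,\gamma)$ is a standard Gaussian vector.

Substitute $u=w+d$ in \eqref{opt}, and replace the Huber loss by the quadratic loss on the clean rows. This gives
\[
\Phi(d)=\frac{\|w+d\|^2}{2\alpha}+\sum_{i\in\cI}\frac{\omega_i}2\Big(\frac{\sigma\gamma_i}{h_i}-a_i^Td\Big)^2+\sum_{i\notin\cI}|\gamma_i|\,\rho\big(\sgn(\gamma_i)\varrho_i-a_i^Td\big).
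\]
Let $d(w,\gamma)$ be its unique minimizer. Since $\rho$ is even, $d(-w,-\gamma)=-d(w,\gamma)$.

\textbf{STEP 3. (The minimizer is Lipschitz).}
The gradient has the form
\[
\nabla\Phi(d)=Hd+\frac w\alpha-\sum_i\chi_i(\gamma_i,d)\,a_i .
\]
For $i\in\cI$ we have $\chi_i=\omega_i\sigma\gamma_i/h_i$. For $i\notin\cI$ we have $\chi_i=\gamma_i\psi(\varrho_i-a_i^Td)$ if $\gamma_i\ge0$, and $\chi_i=\gamma_i\psi(\varrho_i+a_i^Td)$ if $\gamma_i<0$. For fixed $d$, each $\chi_i$ is $1$-Lipschitz in $\gamma_i$. This follows from $\omega_i\sigma/h_i\le1$ in the first case, and from $|\psi|\le1$ in the second.

Take two inputs $(w,\gamma)$ and $(w',\gamma')$, with objectives $\Phi,\Phi'$ and minimizers $d,d'$. The function $\Phi(d)-\frac12d^THd$ is convex, and $\nabla\Phi(d)=\nabla\Phi'(d')=0$. Therefore
\begin{align*}
\frac1{4\alpha}\|d-d'\|_*^2
&\le\langle\nabla\Phi(d)-\nabla\Phi(d'),d-d'\rangle
=\langle\nabla\Phi'(d')-\nabla\Phi(d'),d-d'\rangle\\
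&\le\frac1\alpha\|w-w'\|\,\|d-d'\|+\|\gamma-\gamma'\|\,\|A(d-d')\|\\
&\le\frac1\alpha\|(w,\gamma)-(w',\gamma')\|\,\|d-d'\|_* .
\end{align*}
Thus $v^Td(w,\gamma)$ is Lipschitz with constant $4\sqrt{v^T\Lambda v}$. It is odd, so its mean is zero. By (F2), under the conditioning,
\begin{equation}\label{tail}
\PP\big(|v^Td|>4r\sqrt{v^T\Lambda v}\big)\le2e^{-r^2/2}.
\end{equation}

\textbf{STEP 4. (Return to the Huber loss).}
Apply \eqref{tail} with $v=a_i$ and $r=\sqrt K/8$. We obtain $|a_i^Td|\le1/2$ for all $i$, except with probability $2me^{-K/128}$. Unconditionally, $|e_i|\le h_i/2$ for all $i$, except with probability $2me^{-K/8}$. Together with the failure of $\mathcal G$, the exceptional probability is at most $7me^{-K/128}=7m^{-4}\le m^{-3}$.

Outside the exceptional event, each clean row has scaled residual $|e_i/h_i-a_i^Td|\le1$. In this range the Huber loss and the quadratic loss have the same derivative. So $w+d$ is a stationary point of the true objective, which is strictly convex in $u$ after $\zeta$ is eliminated. Hence $\hat w=w+d$. This proves the inequalities in Part 2, and \eqref{tail} gives Part 3.

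Finally, for $i\in U$ the residual $y_i-x_i^T\hat w$ is within $h_i=M/3$ of $z_i$. Under (A2), the threshold $M/2$ therefore gives the correct label. \qed

\subsection*{A.3 Proof of Corollary \ref{breakdown}}

In Part 1, $U$ is a fixed set of $(1-o(1))m$ rows. For large $m$ the mean of $|U\cap\cI|$ is at least $(1+\eta/2)n$, and its variance is at most its mean. Hence $|U\cap\cI|\ge n$ with probability $1-o(1)$. By Theorem \ref{upper}, $J=U\cap\cI$ with probability $1-o(1)$, and then these rows determine $w$.

In Part 2, consider $V=V(3X/M)$ at the initial scales. By \eqref{eig} and \eqref{decay}, $\tr V=o(m/\log m)$ and $\|V\|\le\alpha^{-2}$. Each $V_{ii}$ has the law of $\sum_j\nu_jg_j^2/\|g\|^2$, where the $\nu_j$ are the eigenvalues of $V$ and $g\sim\cN(0,I_m)$. By the inequalities of Laurent and Massart \cite{LM}, we have $\sum_j\nu_jg_j^2\le2\tr V+6\|V\|\log m$ and $\|g\|^2\ge m/2$, except with probability $m^{-2}+e^{-m/16}$. So $\max_iV_{ii}=o(1/\log m)$ with probability $1-o(1)$. In that case no scale is doubled, and Theorem \ref{upper} gives $J=\cI$ with probability $1-o(1)$. \qed

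\subsection*{A.4 Proof of Theorem \ref{multi}}

Consider the ideal run, in which every row of $U$ receives its true label. Let $(J_k,T_k)$ be its state before stage $k$. The set $U$ of a stage depends only on $X$ and on the state. Hence the event $\{(J_k,T_k)=(J,T)\}$ depends only on the true labels of the rows outside $T$.

Condition on this event and on $y_J$. Then $z_T$ and $e_T$ keep their laws, and $w=\mu_J+\Sigma_J^{1/2}g$ for a standard Gaussian $g$ independent of them. So the system of stage $k$ satisfies (A1) and (A2), with coefficient vector $g$. By Theorem \ref{upper}, Algorithm \ref{alg1} errs on it with probability at most $m^{-3}$. At most $m$ stages assign labels. If none of them errs, the actual run coincides with the ideal run.

The bound on $|T|$ holds already after the first stage. If the algorithm stops with $T\ne\emptyset$, then $U=\emptyset$ in the last stage. By Lemma \ref{scales}, $V(A)_{ii}>1/(4K)$ for all $i\in T$. Put $M_i=3h_i$. Then \eqref{stop} follows from $V(A/3)\succeq V(A)/9$. \qed

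\section*{Appendix B: Proof of Theorem \ref{minimax}}

Let $\lambda=\frac1{12}\log m$. Choose disjoint blocks of rows $B_j$ with $|B_j|\le\lfloor\lambda\tau_j\rfloor$ and $\sum_j|B_j|=\min\{m,D(\lambda)\}$. For each nonempty block put $u_j=\mathbf 1_{B_j}/\sqrt{|B_j|}$. Complete these vectors to an orthonormal system $u_1,\dots,u_n$, and let the $j$-th column of $X$ be $s_ju_j$. Let $z_i=Mk_i$, where the $k_i$ are i.i.d.\ integers with
\[
\PP(k_i=k)=\alpha\theta^{|k|},\qquad\theta=\frac{1-\alpha}{1+\alpha}\ge\frac13 .
\]

Fix a row $i\in B_j$. Let $P_0$ and $P_1$ be the laws of $y$ given $k_i=0$ and given $k_i=1$. Add $1$ to every $k_l$ with $l\in B_j$, and subtract $M\sqrt{|B_j|}/s_j$ from $w_j$. This shift leaves $y$ unchanged, and it turns $k_i=0$ into $k_i=1$. The Kullback--Leibler divergence of $k_l+1$ from $k_l$ is
\[
\log(1/\theta)\,\E\big(|k_l+1|-|k_l|\big)=\alpha\log(1/\theta)\le2.2\,\alpha^2 ,
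\]
where we used $\alpha\le1/2$. By independence and the data processing inequality,
\[
\mathrm{KL}(P_0\|P_1)\le\frac{M^2|B_j|}{2s_j^2}+2.2\,\alpha^2|B_j|\le3\lambda=\tfrac14\log m .
\]

Let $E$ be the event that row $i$ is certified. Since $\PP(k_i=1)\ge1/(3m)$, reliability gives $P_1(E)\le3/m$. If $P_0(E)\ge1/2$, then
\[
\mathrm{KL}(P_0\|P_1)\ge\tfrac12\log(m/3)-\log2=\tfrac12\log(m/12).
\]
This exceeds $\frac14\log m$ for $m\ge145$, a contradiction. So each row in a block is clean and uncertified with probability at least $\alpha/2$. Summing over these rows proves the theorem. \qed

\section*{Appendix C: Proofs for the Computational Lower Bound}

\subsection*{C.1 Proof of a Preliminary Lemma}

We write $\phi_S$ for the density of $\cN(0,S)$. The following facts are standard \cite{GPV,Pei}.

\begin{lemma}\label{lift}
Let $m$ be large, and let $Y\sim\cN(\mu,S)$ in dimension at most $m$, with $S\succeq(\log m)I$. Then the density of $Y\bmod1$ is everywhere within $m^{-10}$ of $1$. The law of $Y$ given $Y\bmod1$ can be sampled in polynomial time, within total variation distance $m^{-10}$.
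\end{lemma}

\begin{proof}
By Poisson summation, the density differs from $1$ by at most $\sum_{k\ne0}m^{-2\pi^2\|k\|^2}\le m^{-18}$. To sample, draw the coordinates in order, each from its conditional Gaussian restricted to the required coset of $\Z$. Every conditional variance is at least $\log m$, so every normalizing sum is within $3m^{-19}$ of $1$. A point $x$ of the coset is thus drawn with probability $(1\pm m^{-17})\phi_S(x-\mu)$.
\end{proof}

We also use Gordon's inequality \cite{Gordon}. If $L$ is a fixed matrix, $R$ is a standard Gaussian matrix with $N$ columns, and $g$ is a standard Gaussian vector, then $\E\,s_{\min}(LR)\ge\E\|Lg\|-\|L\|\sqrt N$. Together with (F2), this gives
\begin{equation}\label{gordon}
s_{\min}(LR)\ge\|L\|_F-\|L\|(1+2\sqrt N)\qquad\text{with probability at least }1-e^{-N/2}.
\end{equation}

\subsection*{C.2 Proof of Theorem \ref{reduction}}

Write $\Lambda=\Lambda(A)$, $V=V(A)$, $P=I+\kappa G/\sqrt t$ and $A'=PA$. Let $a_i'^T$ and $G_i^T$ be the rows of $A'$ and $G$. Put $\beta=\sigma/(2\max_iM_i)\le1/2$ and $\varsigma=1/(3\alpha)$. By \eqref{eig} and \eqref{criterion},
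\[
\Gamma\le\|V\|\le\alpha^{-2}\le t .
\]
The outliers are $z_i=M_ik_i$, where the $k_i$ are i.i.d.\ integers with $\PP(k_i=k)\propto e^{-k^2/(2\varsigma^2)}$. The normalizing sum is at most $1+\sqrt{2\pi}\varsigma\le1/\alpha$, so (A1) and (A2) hold.

Steps 1--3 describe one round, which turns $t$ LWE samples into a regression instance. We call an event or a total variation error \emph{negligible} if its size is $O(m^{-9})$. Negligible terms can be ignored over all $m^2$ rounds. Note that $e^{-t/2}\le e^{-N/2}\le m^{-10}$.

\textbf{STEP 1. (Generating the design).}
Draw an $n\times N$ standard Gaussian matrix $R$, and put $Q=\Lambda^{1/2}R/(10\sqrt N)$. Apply \eqref{gordon} with $L=A\Lambda^{1/2}$. Outside a negligible event,
\[
s_{\min}(A\Lambda^{1/2}R)\ge\sqrt t\,(\sqrt\Gamma-3\sqrt N)\ge\tfrac12\sqrt{\Gamma t}.
\]
Given such an $R$, and for a standard Gaussian $G_i$, the vector $c_i=Q^Ta_i'$ is Gaussian with covariance
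\[
\frac{\kappa^2}t(AQ)^T(AQ)\succeq\frac{\kappa^2\Gamma}{400N}I\succeq(\log m)I .
\]
Use Lemma \ref{lift} to sample $c_i$ given $c_i\equiv f_i\pmod1$. Then sample $G_i$ from its Gaussian law given $c_i$.

The $f_i$ are uniform. By Lemma \ref{lift}, up to a negligible error we may therefore assume that $R$ and $G$ are independent standard Gaussian matrices and that $f_i=c_i\bmod1$. We may also assume that $\|G\|\le3\sqrt t$, so that $\|P\|\le2$.

In the planted case, put $u=Q\xi$. For every $\xi$ we have $u\sim\cN(0,\Lambda/100)$, independently of $G$. Since $\xi$ is an integer vector, $b\equiv A'u+\beta\varepsilon\pmod1$. We write this as
\[
b\equiv B\vartheta\pmod 1,\qquad B=[A',\,I],\qquad\vartheta=(u,\beta\varepsilon)\sim\cN(0,\Omega),\qquad\Omega=\diag(\Lambda/100,\ \beta^2I).
\]

\textbf{STEP 2. (Generating the outliers).}
We have
\[
\|B\Omega B^T\|=\|PVP^T/100+\beta^2I\|\le0.04\,\alpha^{-2}+\tfrac14\le\varsigma^2/2 .
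\]
So $S=\varsigma^2I-B\Omega B^T$ satisfies $S\succeq B\Omega B^T$ and $S\succeq(\log m)I$. Sample $\bar y\sim\cN(0,S)$ given $\bar y\equiv b\pmod1$.

In the planted case, $k=\bar y-B\vartheta$ lies in $\Z^t$. By Lemma \ref{lift}, given $G$ and up to a negligible error, the density of $(\vartheta,k)$ on $\R^{n+t}\times\Z^t$ is proportional to
\begin{equation}\label{density}
\phi_\Omega(\vartheta)\,\phi_S(B\vartheta+k).
\end{equation}
Define $\vartheta'=\vartheta+\Omega B^TS^{-1}\bar y$. For fixed $k$, the map $\vartheta\mapsto\vartheta'$ is affine and invertible, and its Jacobian does not depend on $k$.

Regard \eqref{density} for a moment as a Gaussian density on $\R^{n+t}\times\R^t$. Under it, $\vartheta$ and $\bar y$ are independent. Hence $k$ has covariance $S+B\Omega B^T=\varsigma^2I$, and
\[
\operatorname{Cov}(\vartheta',k)=-\Omega B^T+\Omega B^T=0,\qquad
\Omega':=\operatorname{Cov}(\vartheta')=\Omega+\Omega B^TS^{-1}B\Omega\preceq2\Omega .
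\]
The last inequality follows from $S\succeq B\Omega B^T$. So \eqref{density} is a constant multiple of $\phi_{\Omega'}(\vartheta')\phi_{\varsigma^2I}(k)$. This identity of functions remains true when $k$ is restricted to $\Z^t$. Consequently, given $G$, the vector $k$ has the required discrete Gaussian law, and $\vartheta'\sim\cN(0,\Omega')$ is independent of it.

\textbf{STEP 3. (Generating the responses).}
Let $\Omega_*=\diag(I,\sigma^2\Delta^{-2})$, which satisfies $\Omega_*\succeq2\Omega$. Draw a fresh $\zeta\sim\cN(0,\Omega_*-\Omega')$, and compute
\[
y=\Delta\big(\bar y+B\Omega B^TS^{-1}\bar y+B\zeta\big).
\]
This does not use $\xi$. In the planted case $y=\Delta(B(\vartheta'+\zeta)+k)$. Define $w$ and $e$ by $(w,\Delta^{-1}e)=\vartheta'+\zeta$, a vector with law $\cN(0,\Omega_*)$. Then $y=X'w+e+\Delta k$, where $G,w,e,k$ are independent and have the laws in the theorem. Run the procedure on this instance.

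\textbf{STEP 4. (A certified row gives an equation for the secret).}
Put $p_i=\Lambda^{1/2}a_i'/10$, so that $c_i=R^Tp_i/\sqrt N$. As a function of $G_i$, the norm $\|p_i\|$ is $(\kappa/10)$-Lipschitz, because $\|V\|\le t$. Its second moment is at least $\kappa^2\Gamma/100$. By (F2), outside a negligible event all rows satisfy
\[
\|p_i\|\ge\frac\kappa{10}\big(\sqrt\Gamma-1-\sqrt N\big)\ge20\sqrt{\log m},\qquad|\varepsilon_i|\le5\sqrt{\log m}.
\]
If the procedure certifies some row, take the first such row $i$ and record
\[
\hat c=R^Tp_i/\|p_i\|\in\R^N,\qquad\hat b=\bar y_i/\|p_i\| .
\]
In the planted case, if row $i$ is clean, then $k_i=0$ and $\bar y_i=\langle c_i,\xi\rangle+\beta\varepsilon_i$. Hence
\begin{equation}\label{equation}
\big|\langle\hat c,\xi/\sqrt N\rangle-\hat b\big|\le1/8 .
\end{equation}
In the null case, $\bar y$, $y$ and the output of the procedure are functions of $G$, $b$ and fresh randomness. All of these are independent of $R$. Given them, $\hat c$ is a standard Gaussian vector.

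\textbf{STEP 5. (The test).}
Run $m^2$ rounds on fresh samples. If they give fewer than $16N$ records, answer ``null''. Otherwise stack the first $16N$ records into a matrix $\mathbf C\in\R^{16N\times N}$ and a vector $\mathbf b\in\R^{16N}$. Let $\Pi$ be the projection onto $\mathbf b^\perp$. Answer ``planted'' if and only if $s_{\min}(\Pi\mathbf C)\le\sqrt N/2$.

In the planted case the rounds are independent given $\xi$. Each gives a record with probability at least $m^{-1/2}/2$, so there are enough records with probability $1-o(1)$. By reliability, a record comes from a corrupted row with conditional probability at most $4m^{-3/2}$. Since $N\le m$, all $16N$ records satisfy \eqref{equation} with probability $1-o(1)$. In that case
\[
\|\Pi\mathbf C\xi/\sqrt N\|\le\|\mathbf C\xi/\sqrt N-\mathbf b\|\le\sqrt N/2,
\]
and the answer is correct.

In the null case $\mathbf C$ is a standard Gaussian matrix independent of $\Pi$. By \eqref{gordon}, with probability $1-o(1)$,
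\[
s_{\min}(\Pi\mathbf C)\ge\sqrt{16N-1}-1-2\sqrt N>\sqrt N/2 ,
\]
and the answer is again correct. \qed

\subsection*{C.3 Proof of Proposition \ref{search}}

Put $P=I+\kappa G/\sqrt m$ and $\epsilon=m\sigma$. Let $\mathcal B$ be the ball of radius $m^{a+1}M$ about the origin in the range of $X$. Search for $f\in\mathcal B$ such that $|(y-Pf)_i|\le\epsilon$ for at least $2n$ rows. If there is none, certify nothing. Otherwise certify the rows with $|(y-Pf)_i|\le M/2$, and flag the rest.

Except with exponentially small probability, we have $Xw\in\mathcal B$, $\|e\|_\infty\le\epsilon$ and $\|P\|\le2$. If also $|\cI|\ge2n$, then $f=Xw$ is a solution of the search.

It remains to exclude distant solutions. Take an $\epsilon$-net of $\mathcal B$ with at most $(3m^{a+b})^n$ points, and condition on $(w,e,z)$. Let $f'$ be a net point with $\|f'-Xw\|\ge M/5$. The coordinates of $y-Pf'$ are independent Gaussians with standard deviation at least $Mm^{-3/2}/5$. Each has absolute value at most $3\epsilon$ with probability at most $12m^{5/2-b}$. So the probability that some such $f'$ has $2n$ coordinates this small is at most
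\[
(3m^{a+b})^n\,(12m^{7/2-b})^{2n}\le432\,m^{-4}.
\]
Outside this event, every solution of the search satisfies $\|f-Xw\|\le M/5+\epsilon$. Then $\|y-Pf-z\|_\infty\le2M/5+3\epsilon<M/2$, and all labels are correct. \qed

\end{document}
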